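# Detecting Replicating Signals Coherently across Replicability Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaFilter detects signals that are present in at least $r$ of $n$ studies, and it learns a separate threshold for each level $r$. It can therefore report that a signal replicates in three studies without reporting that it replicates in two. We ask what it costs to accept the logical consequences of its discoveries.

Suppose that all $p$-values are independent, that a slightly more conservative AdaFilter is run with error budget $\alpha_s$ at each level $s$, and that discoveries are passed down to all lower levels. We prove that the error rate at level $r$ is at most $\sum_{s\ge r}\alpha_s/(s-r+1)$. This holds for the per-family and familywise error rates, and for the false discovery rate of a step-down version. When the number of features is unrestricted, no coherent procedure that keeps these discoveries has a better guarantee: the bound is exact for the per-family error rate, and sharp to first order in the budgets for the other two. With equal budgets, coherence thus costs a harmonic factor of about $\log n$, whereas simultaneous validity over all levels costs $n-1$.

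The proofs show that the filter also certifies *which* studies carry a signal. In a sparse Gaussian model where every signal appears in $k\ge r$ studies, the coherent procedure attains the optimal power boundary without knowing $k$. For $k>r$, AdaFilter at level $r$ does not.

## 1. Introduction

Replicability is a matter of degree. A gene that is differentially expressed in ten patients out of twelve is a better marker than one found in two, and a report on many genes usually sorts them by how widely they replicate. Such a report should be logically consistent, in that any signal said to appear in ten studies is also said to appear in two.

The partial conjunction (PC) null at level $r$ states that a feature is non-null in fewer than $r$ of $n$ studies [8, 2]. High-throughput experiments require $M$ such nulls to be tested at once, and the "direct approach" of adjusting $M$ PC $p$-values for multiplicity has little power. Wang, Gui, Su, Sabatti and Owen [19] introduced AdaFilter, which adjusts only for those features that already look non-null in $r-1$ studies. The gain is large when signals are sparse.

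Their paper notes two drawbacks. First, a feature rejected at one level may fail to be rejected at a lower one, so $r$ must be chosen in advance or paid for by a further adjustment. Second, in their single-cell application AdaFilter loses to the direct approach with Fisher's combination when $r$ is small. To our knowledge, the later refinements of AdaFilter all keep $r$ fixed.

Both drawbacks suggest running AdaFilter at every level and passing each discovery down to the levels below. A union bound justifies this if $\alpha$ is divided by $n-1$. In this paper we determine the actual cost. For independent $p$-values and a slightly modified AdaFilter, budgets $\alpha_2,\dots,\alpha_n$ keep the per-family error rate at most $\alpha$ at each level, for every $M$, if and only if

$$
\lambda_r:=\alpha_r+\frac{\alpha_{r+1}}2+\frac{\alpha_{r+2}}3+\dots+\frac{\alpha_n}{n-r+1}\le\alpha\qquad\text{for all } r=2,\dots,n. \tag{1}
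$$

The same condition gives finite-sample control of the false discovery rate for a step-down version. Exactly one allocation makes every inequality in (1) tight. Reading down from level $n$, it is $\alpha$ times $1,\frac12,\frac5{12},\frac38,\dots$, the Adams–Bashforth coefficients of numerical analysis. For twelve studies, its smallest budget is $0.28\alpha$, against $0.09\alpha$ from the union bound.

The reason for the saving is that AdaFilter's error estimate covers more than false discoveries. It covers every *null study* that is counted towards a discovery. If a feature is rejected at level $s$ and is null even at level $r$, then at least $s-r+1$ null studies were counted, so this one mistake uses the budget $s-r+1$ times.

Section 2 sets up the problem and Section 3 defines the procedures. Section 4 gives the error bounds and the matching lower bounds, shows how to name the replicating studies, and discusses related work. Section 5 studies power and Section 6 concludes. Proofs are in Section S1.

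## 2. Multiple testing at several replicability levels

### 2.1 Problem setup

We observe a $p$-value $P_{ij}$ for each study $i\le n$ and feature $j\le M$. It satisfies $\mathbb P(P_{ij}\le t)\le t$ when the base null $H_{0ij}$ is true, in which case we call study $i$ *null* for feature $j$. Studies are independent throughout. Except in Lemma 4.1 and Section 4.2, we assume that all $nM$ $p$-values are independent, as in the finite-sample theorems of [19].

Let $k_j$ be the number of non-null studies for feature $j$. For a *level* $r\in\{2,\dots,n\}$, the PC null $H_{0j}^{r/n}$ states that $k_j<r$. If a set $\mathcal R$ of features is rejected at level $r$, let $V=\#\{j\in\mathcal R:k_j<r\}$. The per-family error rate, familywise error rate and false discovery rate at that level are

$$
\mathrm{PFER}=\mathbb E(V),\qquad \mathrm{FWER}=\mathbb P(V\ge1),\qquad \mathrm{FDR}=\mathbb E\Big(\frac V{|\mathcal R|\vee1}\Big).
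$$

Rejecting $H_{0j}^{s/n}$ logically implies rejecting $H_{0j}^{r/n}$ for $r<s$. We use Gabriel's term [9] for procedures that respect this.

**Definition 2.1 (Coherence).** Rejection sets $\mathcal D_2,\dots,\mathcal D_n$, one for each level, are *coherent* if $\mathcal D_2\supseteq\dots\supseteq\mathcal D_n$.

Our main goal is a coherent family whose error rate is controlled at each level. We also treat *simultaneous* validity, in which a false claim at any level counts against a single error rate.

### 2.2 Separate runs of AdaFilter

Put $m_r=n-r+1$. For a threshold $t\in[0,1)$, define

$$
B_j(t)=\#\{i:P_{ij}<t\},\qquad N_r(t)=\#\{j:B_j(t)\ge r-1\},\qquad \mathcal R_r(t)=\{j:B_j(t)\ge r\},
$$

and $R_r(t)=|\mathcal R_r(t)|$. These counts are nondecreasing and left-continuous in $t$. Given a *budget* $\alpha\in[0,1)$, AdaFilter rejects $\mathcal R_r(\hat t)$, where

$$
\begin{aligned}
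\text{AdaFilter Bonferroni:}\quad&\hat t=\max\{t\le\alpha/m_r:\ m_rtN_r(t)\le\alpha\},\\
\text{AdaFilter BH:}\quad&\hat t=\max\{t\le\alpha/m_r:\ m_rtN_r(t)\le\alpha\,(R_r(t)\vee1)\}.
\end{aligned}
$$

The threshold $\gamma$ of [19] is our $m_rt$. Under independence, the first procedure has $\mathrm{PFER}\le\alpha$ and the second has $\mathrm{FDR}\le\alpha C(M)$, where $C(d)=\sum_{i=1}^d1/i$ [19, Theorems 4.2 and 4.3]. Both results rest on *conditional validity* [19, Lemma 4.1]:

$$
\mathbb P(B_j(t)\ge r)\le m_rt\,\mathbb P(B_j(t)\ge r-1)\qquad\text{when }k_j<r. \tag{2}
$$

Separate runs are not coherent. Take $n=3$, $\alpha=0.05$, and two features with $p$-values $(0.02,0.02,0.02)$ and $(0.001,0.9,0.9)$. At level 3 the second feature is filtered out, $\hat t=0.05$, and the first feature is rejected. At level 2 the second feature passes the filter, $\hat t=0.02$, and nothing is rejected.

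## 3. The idea of coherent AdaFilter

A rejected feature comes with a natural list of studies, namely those with $P_{ij}<\hat t$. We say that these studies are *named*. The number that would be wrongly named at threshold $t$ is

$$
W_j(t)=\#\{i:\ H_{0ij}\text{ is true and }P_{ij}<t\}.
$$

Inequality (2) charges one unit for a false rejection. We will charge $W_j(t)$ units for every rejection, true or false. The only change needed on the right side of (2) is to replace $t$ by the odds

$$
\omega(t)=\frac t{1-t}.
$$

### 3.1 Definition of the procedures

**Definition 3.1 (Odds Bonferroni).** At level $r$ with budget $\alpha$, reject $\mathcal R_r(\hat t)$, where

$$
\hat t=\max\{t\in[0,1):\ m_r\,\omega(t)\,(N_r(t)\vee1)\le\alpha\}.
$$

**Definition 3.2 (Odds step-down).** At level $r$ with budget $\alpha$, let

$$
\widehat V_r(t)=m_r\,\omega(t)\,\{N_r(t)+1\},\qquad T_l=\max\{t\in[0,1):\widehat V_r(t)\le\alpha l\},\quad l=0,1,\dots
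$$

Put $K=\min\{l\ge0:R_r(T_{l+1})\le l\}$ and $\hat t=T_K$, and reject $\mathcal R_r(\hat t)$.

*Remark 3.1.* The rejection set of odds Bonferroni lies between those of AdaFilter Bonferroni with budgets $\alpha/(1+\alpha/m_r)$ and $\alpha$. Odds step-down rejects a subset of what AdaFilter BH rejects. It differs in the odds, in the added one, and in stopping at the first failure.

**Definition 3.3 (Coherent AdaFilter).** Fix budgets $\alpha_2,\dots,\alpha_n\in[0,1)$ and one of the four procedures above. Let $\hat t_s$ and $\mathcal R_s$ be its threshold and rejection set at level $s$ with budget $\alpha_s$. Its *coherent version* rejects, at level $r$,

$$
\overline{\mathcal R}_r=\bigcup_{s\ge r}\mathcal R_s .
$$

This is the smallest coherent family that keeps all the discoveries.

### 3.2 A heuristic comparison with the union bound

Suppose that every feature has $p$-value zero in the first $r-1$ studies and uniform null $p$-values in the other $m_r$. Any feature rejected at a level $s\ge r$ is then a false discovery at level $r$. With $d=s-r+1$ and $t$ small,

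$$
\mathbb E\,R_s(t)\approx M\binom{m_r}{d}t^d,\qquad m_st\,\mathbb E\,N_s(t)\approx m_sM\binom{m_r}{d-1}t^d=d\,M\binom{m_r}dt^d .
$$

AdaFilter sets the second quantity to about $\alpha_s$, so level $s$ contributes about $\alpha_s/d$ errors. The union bound charges $\alpha_s$. The thresholds are of the different orders $M^{-1/d}$, so we expect different levels to err on different features and their contributions to add up to $\lambda_r$. Section 4 proves that $\lambda_r$ is the worst case.

## 4. Theoretical properties of coherent AdaFilter

We begin with the counting version of conditional validity.

**Lemma 4.1 (Counting inequality).** If $P_{1j},\dots,P_{nj}$ are independent, then for every fixed $t\in[0,1)$, whatever the value of $k_j$,

$$
\mathbb E\big[W_j(t)\,1\{B_j(t)\ge r\}\big]\le m_r\,\omega(t)\,\mathbb P(B_j(t)\ge r-1).
$$

### 4.1 Exact error control for finite $M$

The inequality survives the data-dependent choice of threshold.

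**Theorem 4.2.** Let all $p$-values be independent. For a single run at level $r$ with budget $\alpha$, let $W=\sum_{j\in\mathcal R_r(\hat t)}W_j(\hat t)$ be the total number of wrongly named studies.

(a) Odds Bonferroni satisfies $\mathbb E(W)\le\alpha$. AdaFilter Bonferroni satisfies $\mathbb E(W)\le\alpha/(1-\alpha/m_r)$.

(b) Odds step-down satisfies $\mathbb E\{W/(R_r(\hat t)\vee1)\}\le\alpha$.

Since $V\le W$, part (b) includes FDR control with no factor $C(M)$. The count $W$ also records how far each false discovery falls short, and this gives our main bound.

**Theorem 4.3.** Let all $p$-values be independent, and let $\lambda_r$ be as in (1). At each level $r$, coherent odds Bonferroni has $\mathrm{FWER}\le\mathrm{PFER}\le\lambda_r$, and coherent odds step-down has $\mathrm{FDR}\le\lambda_r$.

For coherent AdaFilter Bonferroni, the PFER bound holds with each $\alpha_s$ replaced by $\alpha_s/(1-\alpha_s/m_s)$.

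The largest equal budgets allowed by (1) are $\alpha_s=\alpha/C(n-1)$. They leave slack at every level above 2. The next allocation leaves none.

**Proposition 4.4.** The equations $\lambda_2=\dots=\lambda_n=\alpha$ have the unique solution $\alpha_s=\alpha\,a_{n-s}$, where

$$
a_d=\int_0^1\prod_{i=1}^d\Big(1-\frac yi\Big)\,dy,\qquad \frac1{1+C(d)}\le a_d\le\frac1{C(d+1)} .
$$

These are the Adams–Bashforth coefficients [11, Section III.1]. The budget of a level depends only on its distance from $n$, so lower levels can be added to an analysis without changing the results at higher ones.

| $d=n-s$ | 0 | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|---|
| $a_d$ | 1 | 0.500 | 0.417 | 0.375 | 0.349 | 0.330 | 0.280 |

### 4.2 Asymptotic FDR control with dependence within studies

The harmonic weights also apply to the unmodified AdaFilter BH when $M$ is large. Here only independence across studies is assumed.

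**Theorem 4.5.** Fix $n$ and the budgets, and let $M\to\infty$. For each $s\ge r$ with $\alpha_s>0$, suppose that:

1. the AdaFilter BH threshold $\hat t_s$ converges in probability to a constant $t_s^\infty$;
2. for each $t$, $R_s(t)/M$ converges in probability to a nonrandom limit $S_s(t)$, and $S_s$ is positive and continuous at $t_s^\infty$.

Then coherent AdaFilter BH satisfies, at level $r$,

$$
\limsup_{M\to\infty}\mathrm{FDR}\le\sum_{s\ge r:\ \alpha_s>0}\frac{\alpha_s}{(s-r+1)(1-t_s^\infty)} .
$$

Theorem 4.4 of [19] and its proof supply both conditions when Assumptions 1–3 of that paper hold at each level. Those assumptions allow weak dependence within studies. The extra factor is close to one because $t_s^\infty\le\alpha_s/m_s$.

### 4.3 The price cannot be reduced

We treat coherence and simultaneous validity together. Fix a nonempty set $\mathcal S$ of levels with positive budgets, and integers $1\le b_s<s$ for $s\in\mathcal S$. Count a rejection at level $s$ as an error if $k_j\le b_s$. For rejection sets $(\mathcal D_s)$, put

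$$
V_b=\#\{j:\ j\in\mathcal D_s\text{ and }k_j\le b_s\text{ for some }s\in\mathcal S\},\qquad \lambda(b)=\sum_{s\in\mathcal S}\frac{\alpha_s}{s-b_s}.
$$

Coherence at level $r$ corresponds to $b_s=r-1$ on the levels $s\ge r$. Simultaneous validity corresponds to $b_s=s-1$.

**Theorem 4.6.** (a) If all $p$-values are independent and $\mathcal D_s$ is the odds Bonferroni rejection set with budget $\alpha_s$, then $\mathbb E(V_b)\le\lambda(b)$.

(b) There is a sequence of models with $M\to\infty$, independent $p$-values, exactly uniform nulls and every $k_j\in\{b_s:s\in\mathcal S\}$, for which the following holds. If each $\mathcal D_s$ contains the rejections of any one of the four procedures at level $s$ with budget $\alpha_s$, then

$$
\liminf\mathbb E(V_b)\ge\lambda(b),\qquad\liminf\mathbb P(V_b\ge1)\ge1-e^{-\lambda(b)} .
$$

The proof of (b) needs less than containment. It exhibits alternatives with one planted signal, which AdaFilter detects with probability tending to one. The lower bounds hold for every procedure that also detects these signals.

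In the next statement, *control* means control at $\alpha\in(0,1)$ for every $M$ and every model with independent $p$-values.

**Corollary 4.7.** Consider families of rejection sets that contain the odds Bonferroni rejections with budgets $\alpha_2,\dots,\alpha_n$.

(a) Some such family is coherent and controls the PFER at each level if and only if $\lambda_r\le\alpha$ for all $r$.

(b) With the FWER in place of the PFER, $\max_r\lambda_r\le\alpha$ is sufficient and $\max_r\lambda_r\le-\log(1-\alpha)$ is necessary. The same holds for the FDR, with odds step-down in place of odds Bonferroni.

(c) Some such family controls the expected number of features with a false claim at any level if and only if $\sum_s\alpha_s\le\alpha$.

The necessary conditions also hold for families that contain the rejections of AdaFilter Bonferroni or AdaFilter BH.

At $\alpha=0.05$, the two limits in (b) are $0.05$ and $0.0513$. With equal budgets, the exact prices in (a) and (c) are $C(n-1)$ and $n-1$.

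*Remark 4.1.* For a feature rejected at some level, let $\hat r_j$ be the highest such level. Condition (1) does not make the $\hat r_j$ simultaneous lower confidence bounds. An approximate simultaneous statement does come at logarithmic cost. Run odds Bonferroni with $\alpha_s=\alpha/(2\log n)$, and take $b_s=\lfloor s/2\rfloor$ in Theorem 4.6(a). With probability at least $1-\alpha$, every reported feature then has $k_j>\hat r_j/2$.

### 4.4 Extensions and discussion of related literature

#### 4.4.1 Higher levels and named studies from a single run

The prices above are paid for using the thresholds learned at several levels. A single run of the unmodified AdaFilter Bonferroni can be extended upwards at no cost, by continuing with Holm's steps [13] inside each rejected feature. For $j\in\mathcal R_r(\hat t)$, with ordered $p$-values $P_{(1)j}\le\dots\le P_{(n)j}$, define

$$
\hat k_j=\max\{s\ge r:\ m_qP_{(q)j}<m_r\hat t\ \text{ for }q=r,\dots,s\},\qquad \mathcal L_j=\{i:P_{ij}\le P_{(\hat k_j)j}\}.
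$$

**Theorem 4.8.** Let all $p$-values be independent, and run AdaFilter Bonferroni at a fixed level $r$ with budget $\alpha$. The expected number of rejected features whose list $\mathcal L_j$ contains a null study is at most $\alpha$. In particular, with probability at least $1-\alpha$, all listed base hypotheses are false and $k_j\ge\hat k_j$ for all rejected $j$.

AdaFilter Bonferroni thus controls the FWER over the $nM$ base hypotheses. Since $m_r\hat t\ge\alpha/M$, the bounds $\hat k_j$ are never smaller than those of the direct approach that tests levels $r,r+1,\dots$ in order with Bonferroni PC $p$-values at $\alpha/M$.

#### 4.4.2 Comparison with other strategies

Lower bounds on $k_j$ for selected features were developed in [3] and extended in [4]. Non-null studies can be identified after a global test by the conditional methods of [12]. These approaches do not use a filter that changes with $r$, so the question of reconciling learned thresholds does not arise for them.

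A larger literature improves PC testing at a fixed level. It includes cross-screening for two studies [5], conditional PC $p$-values [6, 14], and extensions of AdaFilter to the $k$-FWER [16] and to Šidák corrections [17]. ParFilter [18] has finite-sample FDR control at a fixed level, and a post hoc guarantee for an individual study. Liu and Lin [15] obtain asymptotic FDR control from an error estimate that is an alternating series in the odds $\omega(t)$. A guarantee on $V$ alone, combined over levels by a union bound, gives $\sum_{s\ge r}\alpha_s$. The harmonic weights come from controlling $W$.

Two proof devices are borrowed. The leave-one-out threshold in Theorems 4.2(a) and 4.8 is that of [19]. The use of odds in a step-down procedure comes from [10] and, for heterogeneous null distributions, from [7]. The critical values in those two papers are deterministic. Ours depend on the data and can fall when a $p$-value falls, and the proof of Theorem 4.2(b) has to allow for this.

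## 5. Power for sparse signals

At level $r$, AdaFilter uses no evidence beyond the $r$ smallest $p$-values of a feature. Passing discoveries down brings in the others. We measure the gain in a sparse Gaussian model.

Fix $2\le r\le k\le n$, $\beta\in(0,1)$ and $\rho>0$. Each feature is independently a *signal* with probability $\varepsilon=M^{-\beta}$. If feature $j$ is a signal, it is non-null in a fixed set $J_j$ of $k$ studies. Otherwise it is null in every study. Given these states, $P_{ij}=1-\Phi(Z_{ij})$, where the $Z_{ij}$ are independent normal variables with variance one. Their mean is $\sqrt{2\rho\log M}$ if non-null and zero if null. *Power* is the expected number of signals rejected at level $r$, divided by $\varepsilon M$.

**Theorem 5.1.** In this model, let $M\to\infty$ with $\alpha\in(0,1)$ and all budgets fixed.

(a) If $\rho>\beta/k$ and $\alpha_k>0$, the power of coherent odds step-down tends to one.

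(b) If $\rho<\beta/r$, the power of AdaFilter BH at level $r$ tends to zero.

(c) If $\rho<\beta/(k-r+1)$, the power of the Benjamini–Hochberg (BH) procedure tends to zero, whether it is applied to the Fisher, Simes or Bonferroni PC $p$-values of [2].

(d) If $\rho<\beta/k$, every procedure with $\mathrm{FDR}\le\alpha$ has power at most $\alpha+o(1)$, even if it knows $\beta$, $\rho$ and the sets $J_j$.

The power in (d) is no better than that of rejecting everything with probability $\alpha$. This part is the familiar sparse-means boundary (see, for example, [1]), applied to the pooled statistic.

With the budgets of Proposition 4.4, one procedure controls the FDR at each level in finite samples and attains this boundary for all $r\le k$, without knowing $k$. Since $\rho$ is proportional to the sample size per study, AdaFilter at level $r$ needs, to first order, at least $k/r$ times as many samples. The direct Fisher approach needs at least $k/(k-r+1)$ times as many.

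## 6. Conclusion

Under independence, the error estimate behind AdaFilter covers each null study that is counted towards a discovery. This allows the replicating studies to be named, and it lowers the price of coherence across levels from $n-1$ to a harmonic number. That price is exact for the PFER. In the sparse model of Section 5, paying it yields the optimal power boundary.

For the FWER and FDR, we have not closed the second-order gap between $\lambda_r$ and $1-e^{-\lambda_r}$. Under dependence within studies, our guarantee is asymptotic. The power comparison is also asymptotic, and its model has no features that are non-null in only a few studies. The size of the gain in real data remains to be measured.

## S1. Proofs

When only one level is involved, we omit its subscript from $m$, $N$, $R$, $\mathcal R$ and $\widehat V$. We write $B_j^{-i}(t)=\#\{i'\ne i:P_{i'j}<t\}$. "With high probability" means with probability tending to one.

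### S1.1 Proof of Lemma 4.1

If study $i$ is null for feature $j$, then

$$
\mathbb P(P_{ij}<t)\le t=\omega(t)(1-t)\le\omega(t)\,\mathbb P(P_{ij}\ge t). \tag{S1}
$$

By independence,

$$
\begin{aligned}
\mathbb P(P_{ij}<t,\ B_j(t)\ge r)&=\mathbb P(P_{ij}<t)\,\mathbb P(B_j^{-i}(t)\ge r-1)\\
&\le\omega(t)\,\mathbb P(P_{ij}\ge t,\ B_j(t)\ge r-1).
\end{aligned}
$$

Sum over the null studies. On the event $B_j(t)\ge r-1$, at most $m$ studies have $P_{ij}\ge t$. ∎

### S1.2 Proof of Theorem 4.2(a)

We first state the argument of [19, Theorem 4.2] for a general loss.

**Lemma S1.** Let all $p$-values be independent. Let $c(t)$ be $mt$ or $m\omega(t)$, and let $\hat t=\max\{t:c(t)(N(t)\vee1)\le\alpha\}$. Let $\ell_j(t)\ge0$ depend only on $t$ and the $p$-values of feature $j$, and vanish unless $B_j(t)\ge r$. Suppose that

$$
\mathbb E\,\ell_j(t)\le\kappa\,c(t)\,\mathbb P(B_j(t)\ge r-1)\qquad\text{whenever }c(t)\le\alpha .
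$$

Then $\mathbb E\sum_j\ell_j(\hat t)\le\kappa\alpha$.

*Proof.* Let $N^{-j}$ be the count $N$ without feature $j$, and put

$$
\tau_j=\max\{t:c(t)(1+N^{-j}(t))\le\alpha\}.
$$

Then $\tau_j$ is independent of feature $j$, $c(\tau_j)\le\alpha$, and $\tau_j\le\hat t$. If $B_j(\hat t)\ge r-1$, then $N(\hat t)=1+N^{-j}(\hat t)$, so $\tau_j=\hat t$. Hence $\ell_j(\hat t)\le\ell_j(\tau_j)$. Conditioning on $\tau_j$ gives

$$
\mathbb E\,\ell_j(\hat t)\le\kappa\,\mathbb E\big[c(\tau_j)1\{B_j(\tau_j)\ge r-1\}\big]\le\kappa\,\mathbb E\big[c(\hat t)1\{B_j(\hat t)\ge r-1\}\big].
$$

The sum over $j$ is at most $\kappa\,\mathbb E[c(\hat t)N(\hat t)]\le\kappa\alpha$. ∎

Take $\ell_j(t)=W_j(t)1\{B_j(t)\ge r\}$ and apply Lemma 4.1. Odds Bonferroni has $c(t)=m\omega(t)$ and $\kappa=1$. AdaFilter Bonferroni has $c(t)=mt$ and $\kappa=1/(1-\alpha/m)$, since $t\le\alpha/m$. ∎

### S1.3 Proof of Theorem 4.2(b)

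The function $\widehat V$ is nondecreasing and left-continuous, so $\widehat V(t)\le\alpha l$ exactly when $t\le T_l$. The definition of $K$ gives

$$
R(T_l)\ge l\ \text{ for }l\le K,\qquad \mathcal R(T_K)=\mathcal R(T_{K+1}),\qquad R(T_K)=K. \tag{S2}
$$

Fix a null pair $(i,j)$. A star denotes a quantity computed after replacing $P_{ij}$ by 1. Thus $B_j^*=B_j^{-i}$, $N^*\le N$, $\mathcal R^*(t)\subseteq\mathcal R(t)$ and $T_l^*\ge T_l$. The starred quantities also satisfy (S2). Moreover,

$$
T_l=T_l^*\qquad\text{if }\ P_{ij}\ge T_l^*\ \text{ or }\ B_j^*(T_l^*)\ge r-1, \tag{S3}
$$

because in either case $\widehat V(T_l^*)=\widehat V^*(T_l^*)\le\alpha l$.

Define a threshold $\tau$ and a weight $w$, both functions of the other $p$-values, as follows.

- **Case A.** If $B_j^*(T^*_{K^*})\ge r$, which forces $K^*\ge1$, let $\tau=T^*_{K^*}$ and $w=1/K^*$.
- **Case B.** If Case A fails and $B_j^*(T^*_{K^*+1})\ge r-1$, let $\tau=T^*_{K^*+1}$ and $w=1/(K^*+1)$. The starred form of (S2) shows that $B_j^*(\tau)=r-1$.
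- **Otherwise**, let $\tau=w=0$.

**Step 1.** We claim that

$$
\frac{1\{P_{ij}<T_K,\ B_j(T_K)\ge r\}}{K\vee1}\le w\,1\{P_{ij}<\tau\}. \tag{S4}
$$

Suppose that the event on the left occurs. Then $K\ge1$ and $B_j^*(T_K)\ge r-1$. By (S3), $T_l^*=T_l$ for all $l\ge K$. Hence $R^*(T^*_{K+1})\le R(T_{K+1})=K$, so $K^*\le K$.

If $K^*=K$, then $\mathcal R^*(T_K)\subseteq\mathcal R(T_K)$ and both sets have $K$ elements. So $j\in\mathcal R^*(T_K)$. Case A holds with $\tau=T_K$ and $w=1/K$, which proves (S4).

If $K^*<K$, put $l=K^*+1\le K$. Then

$$
R^*(T_l^*)=l-1<l\le R(T_l)\le R(T_l^*).
$$

The two data sets differ only in $P_{ij}$, so $P_{ij}<T_l^*$ and $B_j^*(T_l^*)=r-1$. Case B holds with $P_{ij}<\tau$ and $w=1/l\ge1/K$, which again proves (S4).

**Step 2.** We claim that $w\,\omega(\tau)1\{P_{ij}\ge\tau\}\le D_{ij}$, where

$$
D_{ij}=\frac{\omega(T_K)}{K\vee1}1\{B_j(T_K)\ge r,\ P_{ij}\ge T_K\}+\frac{\omega(T_{K+1})}{K+1}1\{B_j(T_{K+1})=r-1,\ P_{ij}\ge T_{K+1}\}.
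$$

Suppose that $w>0$ and $P_{ij}\ge\tau$. We check that $T_l=T_l^*$ and $R(T_l)=R^*(T_l^*)$ for all $l\le K^*+1$.

In Case B, $P_{ij}\ge T_l^*$ for all these $l$, so both equalities follow from (S3). In Case A, the same argument covers $l\le K^*$. For $l=K^*+1$ we have $B_j^*(T_l^*)\ge r$, so (S3) applies and feature $j$ is counted in both data sets.

It follows that $K=K^*$. Then $w\,\omega(\tau)$ equals the first term of $D_{ij}$ in Case A and the second term in Case B.

**Step 3.** Apply (S1) at $t=\tau$, conditionally on the other $p$-values. With Steps 1 and 2, this gives

$$
\mathbb E\,\frac{1\{P_{ij}<T_K,\ B_j(T_K)\ge r\}}{K\vee1}\le\mathbb E\,D_{ij}.
$$

Summed over the null pairs, the left side is $\mathbb E\{W/(K\vee1)\}$. We bound the sum of $D_{ij}$ over all pairs. Each of the $K$ rejected features has at most $m-1$ studies with $P_{ij}\ge T_K$. By (S2), exactly $N(T_{K+1})-K$ features have $B_j(T_{K+1})=r-1$, and each has $m$ studies with $P_{ij}\ge T_{K+1}$. Therefore

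$$
\begin{aligned}
\sum_{i,j}D_{ij}&\le(m-1)\,\omega(T_K)+m\,\omega(T_{K+1})\frac{N(T_{K+1})-K}{K+1}\\
&\le m\,\omega(T_{K+1})\frac{N(T_{K+1})+1}{K+1}=\frac{\widehat V(T_{K+1})}{K+1}\le\alpha.\qquad∎
\end{aligned}
$$

### S1.4 Proofs of Theorems 4.3 and 4.6(a)

Let $W^{(s)}$ be the count $W$ for the run at level $s$. If $j\in\mathcal R_s$ and $k_j\le b_s$, then $W_j(\hat t_s)\ge s-b_s$. Hence

$$
\#\{j\in\mathcal R_s:k_j\le b_s\}\le\frac{W^{(s)}}{s-b_s}. \tag{S5}
$$

Summing over $s$ and applying Theorem 4.2(a) proves Theorem 4.6(a). Taking $b_s=r-1$ for $s\ge r$ proves the PFER bounds of Theorem 4.3.

For the FDR, $|\overline{\mathcal R}_r|\ge|\mathcal R_s|$ for all $s\ge r$, so (S5) gives

$$
\frac{\#\{j\in\overline{\mathcal R}_r:k_j<r\}}{|\overline{\mathcal R}_r|\vee1}\le\sum_{s\ge r}\frac1{s-r+1}\cdot\frac{W^{(s)}}{|\mathcal R_s|\vee1}. \tag{S6}
$$

Now apply Theorem 4.2(b). ∎

### S1.5 Proof of Proposition 4.4

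The system is triangular with unit diagonal, so its solution is unique. For $0<z<1$, the binomial series gives $\sum_{d\ge0}z^d\prod_{i=1}^d(1-y/i)=(1-z)^{y-1}$. Integrating over $y$,

$$
\sum_{d\ge0}a_dz^d=\frac{-z}{(1-z)\log(1-z)} .
$$

Multiply by $-\log(1-z)/z=\sum_{e\ge0}z^e/(e+1)$ and compare coefficients. This gives $\sum_{e=0}^da_e/(d-e+1)=1$, which is the equation $\lambda_r=\alpha$ with $d=n-r$ and $e=n-s$.

The sequence $a_d$ is decreasing, so the same identity gives $a_dC(d+1)\le1$. Bernoulli's inequality gives $1-y/i\ge(1-y)^{1/i}$, so

$$
a_d\ge\int_0^1(1-y)^{C(d)}dy=\frac1{1+C(d)}.\qquad∎
$$

### S1.6 Proof of Theorem 4.5

Fix a level $s\ge r$ with $\alpha_s>0$, and omit its subscript. Put $d=s-r+1$ and $U(t)=\#\{j\in\mathcal R(t):k_j<r\}$. Monotonicity and continuity give $R(\hat t)/M\to S(t^\infty)>0$ in probability. Since $R(0)=0$, we have $t^\infty>0$.

Fix $t<t^\infty$. With high probability $t\le\hat t$, and then

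$$
U(\hat t)\le U(t)+R(\hat t)-R(t),\qquad mtN(t)\le\alpha_s(R(\hat t)\vee1).
$$

By bounded convergence, $\limsup mt\,\mathbb EN(t)/M\le\alpha_sS(t^\infty)$. Lemma 4.1 needs only independence across studies, and gives $\mathbb EU(t)\le m\omega(t)\,\mathbb EN(t)/d$. Since $U(\hat t)/(R(\hat t)\vee1)$ is bounded and equals $U(\hat t)/(MS(t^\infty))+o_P(1)$, we obtain

$$
\limsup\mathbb E\,\frac{U(\hat t)}{R(\hat t)\vee1}\le\frac{\alpha_s}{d(1-t)}+1-\frac{S(t)}{S(t^\infty)} .
$$

Let $t\uparrow t^\infty$, and sum over $s$ as in (S6). ∎

### S1.7 Proofs of Theorem 4.6(b) and Corollary 4.7

**The model.** Let $\eta\downarrow0$. For $s\in\mathcal S$, put

$$
d_s=s-b_s,\qquad t_s=\eta^{1/(2s-1)},\qquad M_s=\left\lceil\frac{\alpha_s}{d_s\binom{n-b_s}{d_s}t_s^{d_s}}\right\rceil .
$$

Group $s$ consists of $M_s$ features. Each is non-null in the first $b_s$ studies, where its $p$-values equal $t_s/2$. All other $p$-values are independent uniform nulls. Note that $t_q/t_s\to0$ for $q<s$.

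**The filter counts.** Fix $u\in(1/2,1)$ and $s\in\mathcal S$. We show that

$$
\widehat V_s(ut_s)\to u^{d_s}\alpha_s\quad\text{in probability}. \tag{S7}
$$

A feature of group $s$ is counted in $N_s(ut_s)$ when at least $d_s-1$ of its null $p$-values are below $ut_s$. The number of such features is binomial, with mean asymptotic to $M_s\binom{n-b_s}{d_s-1}(ut_s)^{d_s-1}$. This mean is of order $1/t_s\to\infty$, so the count divided by its mean tends to one in probability. Since

$$
m_s\binom{n-b_s}{d_s-1}=d_s\binom{n-b_s}{d_s},
$$

group $s$ contributes $u^{d_s}\alpha_s+o_P(1)$ to $\widehat V_s(ut_s)$.

For a group $q>s$, the non-null $p$-values eventually exceed $t_s$, so a feature needs $s-1$ small null $p$-values to be counted. The expected contribution of the group is $O(t_s^{s}t_q^{-d_q})$. This tends to zero because

$$
\frac s{2s-1}>\frac12>\frac{q-1}{2q-1}\ge\frac{d_q}{2q-1}.
$$

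For a group $q<s$, a feature needs $s-1-b_q$ small null $p$-values. The expected contribution is $O(t_s^{s-b_q}t_q^{-(q-b_q)})$. This tends to zero because $x\mapsto(x-b_q)/(2x-1)$ is strictly increasing when $b_q\ge1$. This proves (S7).

**Planted signals.** Let $j$ be in group $s$, and let $I$ be a set of $d_s$ of its null studies. Let $A_{j,I}$ be the event that its null $p$-values below $ut_s$ are exactly those in $I$. Conditioning on $A_{j,I}$ changes only feature $j$. The result is a model with independent $p$-values, in which feature $j$ can be regarded as a signal in $s$ studies, and $B_j(ut_s)=s$.

Changing one feature changes $N_s$ by at most one. So by (S7), $\widehat V_s(ut_s)\le\alpha_s$ with high probability in this model, uniformly in $j$ and $I$. On that event $j\in\mathcal R_s(T_1)$, where $T_1$ is computed at level $s$.

All four procedures reject $\mathcal R_s(T_1)$. For odds step-down, this is because $K\ge1$ when that set is nonempty. For the other three, $T_1$ satisfies their defining inequalities. Hence, for each $u$ and $s$,

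$$
\max_{j,I}\ \mathbb P(j\notin\mathcal D_s\mid A_{j,I})\to0. \tag{S8}
$$

This is the only property of the sets $\mathcal D_s$ that we use.

**The errors.** Let $A_j$ be the disjoint union of the events $A_{j,I}$ over $I$, and let $X$ count the features, in all groups, for which $A_j$ occurs. These events are independent, and in group $s$,

$$
\mathbb P(A_j)=\binom{n-b_s}{d_s}(ut_s)^{d_s}(1-ut_s)^{n-s}\to0 .
$$

Therefore $\mathbb EX\to\mu_u:=\sum_su^{d_s}\alpha_s/d_s$ and $\mathbb P(X=0)\to e^{-\mu_u}$.

Let $Y$ count those among the $X$ features that are not rejected at the level of their group. By (S8), $\mathbb EY=o(\mathbb EX)\to0$. Since $V_b\ge X-Y$, we obtain $\liminf\mathbb EV_b\ge\mu_u$ and $\liminf\mathbb P(V_b\ge1)\ge1-e^{-\mu_u}$. Letting $u\uparrow1$ proves the theorem. ∎

**The corollary.** Sufficiency follows from Theorems 4.3 and 4.6(a). For necessity in (a) and (b), fix $r$ with $\lambda_r>0$, and take $\mathcal S=\{s\ge r:\alpha_s>0\}$ and $b_s=r-1$. Every feature then has $k_j=r-1$, so all rejections at level $r$ are false and the FDR equals the FWER. By coherence, there are at least $V_b$ such rejections. Theorem 4.6(b) gives $\lambda_r\le\alpha$ for the PFER and $1-e^{-\lambda_r}\le\alpha$ for the other two rates. For (c), take $b_s=s-1$ at all levels with positive budget. ∎

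### S1.8 Proof of Theorem 4.8

Fix $t\le\alpha/m_r$, put $\gamma=m_rt$, and define $\hat k_j$ and $\mathcal L_j$ with $t$ in place of $\hat t$. Let $\ell_j(t)$ indicate that $B_j(t)\ge r$ and that $\mathcal L_j$ contains a null study. It is zero if $k_j=n$. Otherwise, we find a fixed set $I$ of null studies such that $\ell_j(t)=1$ implies $P_{ij}<\gamma/|I|$ for some $i\in I$.

If $k_j<r$, let $I$ be any $m_r$ null studies. Only $r-1$ studies lie outside $I$, so $B_j(t)\ge r$ forces $P_{ij}<t=\gamma/|I|$ for some $i\in I$.

If $r\le k_j<n$, let $I$ be all $n-k_j$ null studies. When $\ell_j(t)=1$, the smallest null $p$-value is at most $P_{(q)j}$, where $q=\min(\hat k_j,k_j+1)$. Since $r\le q\le\hat k_j$, we have $P_{(q)j}<\gamma/m_q\le\gamma/|I|$.

In both cases, $B_j(t)\ge r$ also implies $B_j^{-i}(t)\ge r-1$. By independence,

$$
\mathbb E\,\ell_j(t)\le\sum_{i\in I}\frac\gamma{|I|}\,\mathbb P(B_j^{-i}(t)\ge r-1)\le m_rt\,\mathbb P(B_j(t)\ge r-1).
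$$

Apply Lemma S1 with $c(t)=m_rt$ and $\kappa=1$. The last assertion follows from Markov's inequality and $|\mathcal L_j|\ge\hat k_j$. ∎

### S1.9 Proof of Theorem 5.1

Let $L$ be the number of signals. Since $L/(\varepsilon M)\to1$ in $L^1$, events of vanishing probability do not affect the limiting power.

Let $G$ be the distribution function of a non-null $p$-value. It is continuous, strictly increasing and concave, with $G(t)\ge t$. A non-null $p$-value equals $M^{-\rho+o_P(1)}$. So $G(M^{-x})$ tends to one for $0<x<\rho$ and to zero for $x>\rho$.

We use the following fact from [20]. If $\Gamma_M$ is the empirical distribution function of $M$ independent uniform variables and $Mv_M\to\infty$, then

$$
\sup_{v_M\le v\le1}|\Gamma_M(v)/v-1|\to0\quad\text{in probability}. \tag{S9}
$$

**(a)** It suffices to consider the run at level $k$. Fix $x\in(\beta/k,\rho)$, and put

$$
t_*=M^{-x},\qquad\delta=\tfrac13\min(kx-\beta,\ x,\ 1-\beta),\qquad g(t)=\varepsilon M\,G(t)^k .
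$$

Then $\mathbb ER(t)\ge g(t)$, and a union bound gives

$$
\mathbb EN(t)\le\binom n{k-1}\{Mt^{k-1}+\varepsilon MG(t)^{k-1}\}.
$$

By concavity, $t/G(t)\le t_*/G(t_*)\le2M^{-x}$ for $0<t\le t_*$ and large $M$. Uniformly over these $t$,

$$
\mathbb E\widehat V(t)=O\Big(g(t)\Big\{\varepsilon^{-1}\Big(\frac t{G(t)}\Big)^k+\frac t{G(t)}\Big\}+t_*\Big)=O\big(M^{-3\delta}\{g(t)+1\}\big).
$$

Since $g(t_*)\sim M^{1-\beta}$, we can choose $u_1<\dots<u_Q=t_*$, with $Q$ bounded, such that $g(u_q)=M^{q\delta}$ for $q<Q$ and $g(u_Q)\le M^{Q\delta}$. Each $R(u_q)$ is a sum of independent indicators. By the Markov and Chebyshev inequalities, with high probability

$$
\widehat V(u_q)\le M^{(q-2)\delta}\quad(q\le Q),\qquad R(u_q)\ge\tfrac12M^{q\delta}\quad(q<Q).
$$

For large $M$, this implies $\widehat V(u_1)\le\alpha_k$, and $\widehat V(u_q)\le\alpha_kR(u_{q-1})$ for $q\ge2$.

Let $1\le l\le R(t_*)$, and take the smallest $q$ with $R(u_q)\ge l$. Then $\widehat V(u_q)\le\alpha_kl$, so $T_l\ge u_q$ and $R(T_l)\ge l$. Thus $K\ge R(t_*)$. The sets $\mathcal R(t)$ are nested, so the rejection set contains $\mathcal R(t_*)$. A signal belongs to $\mathcal R(t_*)$ with probability at least $G(t_*)^k\to1$.

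**(b)** Fix $x\in(\rho,\beta/r)$, and let $\pi_q(t)=\mathbb P(\mathrm{Bin}(n,t)\ge q)$. Then $M\pi_r(M^{-x})$ is of order $M^{1-rx}$, which is of larger order than $\varepsilon M$. Apply (S9) to the $(r-1)$th and $r$th order statistics of the non-signal features. Uniformly over $t\ge M^{-x}$,

$$
N_r(t)\ge(1-o_P(1))M\pi_{r-1}(t),\qquad R_r(t)\vee1\le(1+o_P(1))M\pi_r(t).
$$

By (2), $m_rt\,\pi_{r-1}(t)\ge\pi_r(t)$. So with high probability no $t\ge M^{-x}$ satisfies the inequality defining AdaFilter BH. A signal can then be rejected only if one of its $p$-values is below $M^{-x}$, which has probability at most $nG(M^{-x})\to0$.

**(c)** Fix $x\in((k-r+1)\rho,\beta)$. The PC $p$-values of the non-signal features are independent and valid, so they can be coupled to be at least as large as independent uniform variables. By (S9) and $L=o_P(M^{1-x})$, the number of PC $p$-values not exceeding $\gamma$ is at most $(1+o_P(1))M\gamma$, uniformly over $\gamma\ge M^{-x}$. The BH threshold is therefore below $M^{-x}$ with high probability.

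Let $\Pi_j=\prod_{q=r}^nP_{(q)j}$. The Simes and Bonferroni PC $p$-values are at least $P_{(r)j}\ge\Pi_j$. The Fisher PC $p$-value is the probability that a product of $m_r$ independent uniform variables is at most $\Pi_j$, so it is also at least $\Pi_j$. For a signal, $\Pi_j=M^{-(k-r+1)\rho+o_P(1)}$, which exceeds $M^{-x}$ with high probability.

**(d)** Fix $x\in(k\rho,\beta)$. Let $\Lambda_j$ be the likelihood ratio of signal to non-signal for feature $j$. For a signal, $\log\Lambda_j$ is normal with mean $k\rho\log M$ and variance $2k\rho\log M$. So the number $L'$ of signals with $\Lambda_j>M^x$ satisfies $\mathbb EL'=o(\varepsilon M)$.

Let $R$ be the number of rejections, $X$ the number of rejected signals, and $X'$ the number of rejected signals with $\Lambda_j\le M^x$. Given the data, a feature with $\Lambda_j\le M^x$ is a signal with probability at most $M^{x-\beta}/(1-\varepsilon)$. Hence $\mathbb E\{X'/(R\vee1)\}\to0$.

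Fix $\zeta>0$. On the event $X\ge\zeta\varepsilon M$,

$$
\frac XR\le\frac{X'}{R\vee1}+\frac{L'}{\zeta\varepsilon M},
$$

and the right side has expectation $o(1)$. On this event the false discovery proportion is $1-X/R$. Therefore

$$
\alpha\ge\mathrm{FDR}\ge\mathbb P(X\ge\zeta\varepsilon M)-o(1).
$$

Since $X\le L$, the power is at most $\zeta+\mathbb P(X\ge\zeta\varepsilon M)+o(1)\le\zeta+\alpha+o(1)$. Let $\zeta\downarrow0$. ∎
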